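\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbf R}
\newcommand{\EE}{\mathbf E}
\newcommand{\nn}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\LCal}{\mathcal L}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{On the Linear Convergence of the Multi-Block ADMM\\ for Basis Pursuit up to the Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
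The alternating direction method of multipliers (ADMM) can diverge when it has $N\ge3$ blocks. Yet it is very effective on basis pursuit with one block per coordinate, where there are thousands of blocks and none is smooth or strongly convex. This example has been used to motivate the convergence theory of the multi-block ADMM, but that theory does not cover it. In this paper we prove that the unmodified ADMM, started at zero, converges linearly to an $s$-sparse signal with high probability from $(2+\eps)s\log(N/s)$ Gaussian measurements, when $s$ and $N/s$ are large. The constant $2$ is optimal, because basis pursuit itself fails below it. The result holds for every penalty parameter up to the natural scale of the problem, and the rate does not depend on the number of blocks. Under a restricted orthogonality condition we also prove convergence for all sparse signals at once, stability under noise, and a version for general convex objectives. Under that condition, our bound on the penalty parameter is optimal up to a constant factor.
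\end{abstract}

\section{Introduction}

This paper concerns the standard alternating direction method of multipliers (ADMM) for the problem
\begin{equation}\label{prob}
\min\ f(x):=f_1(x_1)+\cdots+f_N(x_N)\quad\text{s.t.}\quad Ax:=A_1x_1+\cdots+A_Nx_N=b,
\end{equation}
where $A_i\in\RR^{p\times n_i}$ and the $f_i$ are closed proper convex functions. With a penalty parameter $\gamma>0$ and $\LCal_\gamma(x;\lambda):=f(x)-\langle\lambda,Ax-b\rangle+\frac\gamma2\|Ax-b\|^2$, one iteration reads
\begin{equation}\label{admm}
\left\{\begin{aligned}
x_i^{k+1}&:=\argmin_{x_i}\ \LCal_\gamma(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_N^k;\lambda^k),\quad i=1,\dots,N,\\
\lambda^{k+1}&:=\lambda^k-\gamma(Ax^{k+1}-b).
\end{aligned}\right.
\end{equation}
Our main case is the basis pursuit problem
\begin{equation}\label{bp}
\min\ \|x\|_1\quad\text{s.t.}\quad Ax=b,\qquad A\in\RR^{p\times N},
\end{equation}
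with each coordinate treated as a block. Every subproblem is then a scalar soft thresholding, and an iteration costs $O(pN)$ operations.

For $N=2$, convergence and linear convergence of \eqref{admm} are well understood \cite{LM,DY}. For $N\ge3$, Chen, He, Ye and Yuan \cite{CHYY} showed that the method can diverge. Xu and Wang \cite{XW} recently showed that it can cycle even when $N=3$, $A_3=I$, and $f_1,f_2$ are strongly convex quadratics. Most positive results rely on strong convexity. For small $\gamma$, Han and Yuan \cite{HanY} proved convergence when all $f_i$ are strongly convex, and Tao and Yuan \cite{TY} needed this for only $N-2$ of them. Lin, Ma and Zhang \cite{LMZ} proved linear convergence with $N-1$ strongly convex functions and additional smoothness and rank conditions. Other results assume exact orthogonality between blocks \cite{CHYY}, or a smooth last block with $A_N=I$ \cite{LMZ2}. A second line of work changes the algorithm, for example by a small dual step \cite{HL}, proximal Jacobian updates \cite{DLPY}, or random permutations \cite{SLY}.

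The unmodified method remains of interest because it is often faster than these variants. The evidence given in \cite{WHML} and in \cite[Section 2]{LMZ} is problem \eqref{bp} with a Gaussian matrix, a sparse signal and $N=1000$. None of the results above applies to \eqref{admm} on this problem. We are not aware of any proof that it converges there.

Much more is known about other methods for sparse recovery. The two-block Douglas--Rachford method for \eqref{bp} is eventually linearly convergent \cite{DZ}. Restricted eigenvalue conditions give fast rates for gradient methods on the Lasso \cite{ANW}, and Xiao and Zhang \cite{XZ} obtain such rates by keeping all iterates sparse. Approximate message passing \cite{DMM} is designed to reach the phase transition of $\ell_1$ minimization. In the sparse regime this transition lies at $p\sim2s\log(N/s)$ \cite{DT}.

{\bf Our contribution.} Let $b=Ax^*$, where $x^*$ has $s$ nonzero entries, the smallest of modulus $x_{\min}$. Let $A$ have independent $\mathcal N(0,1/p)$ entries, and let $s$ and $N/s$ be large. We show that if
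\[
p\ge(2+\eps)\,s\log(N/s)\qquad\text{and}\qquad\gamma\|x^*\|\le c_\eps\sqrt s,
\]
then with high probability the iteration \eqref{admm}, started at zero, satisfies
\begin{equation}\label{main}
\|x^k-x^*\|\le\frac{C\sqrt s}{\gamma}\,\min\Big\{\frac1k,\ \exp\big(-c_\eps k\min\{1,\gamma x_{\min}\}\big)\Big\},\qquad k\ge1 .
\end{equation}
In this regime, therefore, the unmodified $N$-block ADMM needs asymptotically no more measurements than basis pursuit itself. The penalty rule used in the experiments of \cite{LMZ} is covered. For $\gamma$ of order $\sqrt s/\|x^*\|$, the relative error after $k$ iterations is $O(1/k)$ for every signal. If the nonzero entries have comparable sizes, it decays geometrically at a rate independent of $N$, $p$ and $s$.

We also prove deterministic results for general convex $f_i$ and for noisy data. An example shows that the bound on $\gamma$ in the deterministic result cannot be improved in order.

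The proof starts from an exact energy identity. In it, the only obstacle to convergence is one bilinear term, which involves the triangular part of $A^\top A$. This term is small on sparse vectors, and the kinks of the $f_i$ keep the iterates sparse.

To reach the constant $2$, we compare \eqref{admm} with the same algorithm restricted to the true support. Such oracle comparisons were used for the Lasso in \cite{W} and for Bregman dynamics in \cite{ORXYY}. There, no wrong coordinate is allowed to become active, which for the Lasso requires about $2s\log(N-s)$ measurements. Here wrong coordinates may become active. We control them by a chaining argument, which shows that the violations of dual feasibility along the oracle path have small total variation.

Section \ref{sec:pre} states the assumptions and proves the technical lemmas. Section \ref{sec:main} proves linear convergence in three scenarios and gives the divergent example. Section \ref{sec:con} concludes.

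\section{Preliminaries and Technical Lemmas}\label{sec:pre}

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $C,c$ denote positive absolute constants, and $C_\eps,c_\eps$ depend only on $\eps$; their values may change from line to line. Write
\[
A^\top A=D+U+U^\top,
\]
where $D$ is block diagonal and $U$ is strictly block upper triangular. Fix a set $S\subset\{1,\dots,N\}$ and an integer $m\ge1$. A vector $h=(h_1,\dots,h_N)$ is called \emph{sparse} if at most $m$ of its blocks outside $S$ are nonzero. We set
\[
|h|_1:=\sum_{i\notin S}\|h_i\|,\qquad [h]:=\|h\|+\frac{|h|_1}{\sqrt m},\qquad\theta:=\frac1{100}.
\]
Given a target point $x^*$, the \emph{noise} is $\nn:=b-Ax^*$, and $\Lambda^*:=\{\lambda:A^\top\lambda\in\partial f(x^*)\}$. A vector $g$ has \emph{margin} $\eta>0$ if, for each $i\notin S$, the closed ball of radius $\eta$ about $g_i$ lies in $\partial f_i(x_i^*)$. For a sequence $z=(z^k)_{k\ge1}$ we put $\TV(z):=\|z^1\|+\sum_{k\ge1}\|z^{k+1}-z^k\|$.

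\begin{assumption}[restricted orthogonality for $(S,m)$]\label{ass}
We have $\|A_i^\top A_i-I\|\le\theta$ for all $i$, and $|\langle h',Uh\rangle|\le\theta\|h'\|\|h\|$ for all sparse $h,h'$.
\end{assumption}

Under this assumption each subproblem in \eqref{admm} has a unique solution, and
\begin{equation}\label{rip}
\big|\|Ah\|^2-\|h\|^2\big|\le3\theta\|h\|^2\qquad\text{for sparse }h.
\end{equation}
Table \ref{tab} lists the three scenarios that we treat.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c}\hline
scenario&problem&matrix&penalty and starting point\\\hline\hline
1&\eqref{prob}, $A^\top\lambda^*$ has margin $\eta$&Assumption \ref{ass}, $(S,m)$&$\|\lambda^0-\lambda^*\|+\gamma[x^0-x^*]\le c\eta\sqrt m$\\\hline
2&\eqref{bp}, all $x^*$ with $s\le cm$&Assumption \ref{ass}, $(\emptyset,2m)$&$\gamma\|x^*\|\le c\sqrt m$, zero start\\\hline
3&\eqref{bp}, any fixed $x^*$&$p\ge(2+\eps)s\log(N/s)$&$\gamma\|x^*\|\le c_\eps\sqrt s$, zero start\\\hline
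\end{tabular}
\caption{The three scenarios. The matrix is random in scenario 3.}\label{tab}
\end{table}

Replacing $x$, $b$ and $f$ by $\gamma x$, $\gamma b$ and $\gamma f(\cdot/\gamma)$ turns the penalty into $1$. It changes neither the multipliers nor the subgradients, and it preserves the $\ell_1$ objective. \emph{We therefore take $\gamma=1$ in all lemmas and proofs.} The optimality conditions of the subproblems then say that $g^k\in\partial f(x^k)$ for $k\ge1$, where
\begin{equation}\label{opt}
g^k=A^\top\lambda^k+U(x^k-x^{k-1}),\qquad\lambda^k=\lambda^{k-1}-(Ax^k-b).
\end{equation}

Suppose that $(\hat x^k,\hat\lambda^k,\hat g^k)$ satisfies \eqref{opt} with $b-\nn$ in place of $b$. Put $e^k=x^k-\hat x^k$ and $\mu^k=\lambda^k-\hat\lambda^k$, so that $\mu^{k-1}+\nn=\mu^k+Ae^k$. Take squared norms, and substitute
\[
A^\top\mu^k=g^k-\hat g^k-U(e^k-e^{k-1}),\qquad\|Ae^k\|^2=\langle e^k,De^k\rangle+2\langle e^k,Ue^k\rangle.
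\]
The terms $\langle e^k,Ue^k\rangle$ cancel, and we obtain the identity
\begin{equation}\label{id}
\|\mu^k\|^2+\langle e^k,De^k\rangle+2\langle g^k-\hat g^k,e^k\rangle=\|\mu^{k-1}+\nn\|^2-2\langle e^k,Ue^{k-1}\rangle .
\end{equation}

The first two lemmas concern the matrix only. They adapt standard arguments from compressed sensing \cite{CT} to the triangular matrix $U$.

\begin{lemma}\label{lem:mat}
Under Assumption \ref{ass}, all vectors $h,h'$ satisfy
\begin{equation}\label{mat}
|\langle h',Uh\rangle|\le\theta[h'][h],\qquad\|h\|\le2\|Ah\|+|h|_1/\sqrt m .
\end{equation}
Moreover, every $z$ can be written as $z=A^\top\nu+w$, where $\|\nu\|\le2\|z\|$, $w_S=0$ and $\max_i\|w_i\|\le\|z\|/\sqrt m$.
\end{lemma}

\begin{proof}
Sort the blocks of $h$ outside $S$ by decreasing norm. Let $h^0$ consist of the blocks in $S$ and the first $m$ others, let $h^1$ consist of the next $m$, and so on. Then $\|h^j\|\le|h^{j-1}|_1/\sqrt m$ for $j\ge1$, so $\sum_j\|h^j\|\le[h]$. Splitting $h'$ in the same way gives the first inequality. Consequently
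\[
\|Ah\|^2\ge\|h\|^2-3\theta[h]^2\ge(1-6\theta)\|h\|^2-6\theta|h|_1^2/m,
\]
which gives the second. The right side of the second inequality is the support function of the compact convex set $\{A^\top\nu+w:\|\nu\|\le2,\ w_S=0,\ \max_i\|w_i\|\le1/\sqrt m\}$. This set therefore contains the unit ball.
\end{proof}

We call $A\in\RR^{p\times N}$ a \emph{standard random matrix} if its entries $\xi$ are independent, have mean $0$ and variance $1/p$, and satisfy $\EE e^{t\xi}\le e^{t^2/(2p)}$ for all real $t$. Gaussian entries and random signs $\pm p^{-1/2}$ are examples.

\begin{lemma}\label{lem:rand}
Let $A$ be a standard random matrix with one column per block. Let $S$ be fixed, $1\le m\le N$ and $0<\vartheta\le\theta$. If $p\ge C\vartheta^{-2}(|S|+m\log(eN/m))$, then with probability at least $1-Ce^{-c\vartheta^2p}$, Assumption \ref{ass} holds with $\vartheta$ in place of $\theta$.
\end{lemma}

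\begin{proof}
Fix unit vectors $h,h'$. Let $M_{ij}=h'_ih_j$ for $i<j$, and $M_{ij}=0$ otherwise. Then $\langle h',Uh\rangle$ is a quadratic form of mean zero in the entries of $\sqrt pA$, with matrix $p^{-1}M\otimes I_p$. This matrix has Frobenius norm at most $p^{-1/2}$ and operator norm at most $p^{-1}$. By the Hanson--Wright inequality \cite{RV}, the event $|\langle h',Uh\rangle|>\vartheta/2$ has probability at most $2e^{-c\vartheta^2p}$. The same bound holds for each event $|\|A_i\|^2-1|>\vartheta$.

The sparse vectors lie in at most $(eN/m)^m$ coordinate subspaces of dimension at most $|S|+m$. The unit sphere of each has a $\frac14$-net of size at most $9^{|S|+m}$. The norm of a bilinear form is at most twice its maximum over such nets. A union bound finishes the proof.
\end{proof}

Assumption \ref{ass} is in force for the rest of this section. A \emph{reference sequence} is a solution $(\hat x^k,\hat\lambda^k,\hat g^k)$ of \eqref{opt}, with $Ax^*$ in place of $b$, such that
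\[
\hat x_i^k=x_i^*\quad(i\notin S,\ k\ge0),\qquad\hat g_i^k\in\partial f_i(\hat x_i^k)\quad(i\in S,\ k\ge1).
\]
The next lemma shows that the iterates stay sparse if some reference sequence has a margin, up to a correction of small total variation.

\begin{lemma}\label{lem:trap}
Consider a reference sequence and vectors $z^k$ with $z^k_S=0$, such that $\hat g^k-z^k$ has margin $\eta$ for all $k\ge1$. Let $K\ge1$, and suppose that
\[
\rho:=\|\lambda^0-\hat\lambda^0\|+[x^0-\hat x^0]+\TV(z)+K\|\nn\|\le\eta\sqrt m/100 .
\]
Then for $1\le k\le K$ we have $\|\lambda^k-\hat\lambda^k\|\le10\rho$ and $[x^k-\hat x^k]\le16\rho$, and $x^k-x^*$ is sparse.
\end{lemma}

\begin{proof}
Use the notation of \eqref{id}, and put $\tau=\eta\sqrt m$, $\alpha_k=\|e^k\|$ and $\beta_k=|e^k|_1/\sqrt m$. If $i\notin S$ and $e_i^k\ne0$, then $\hat g_i^k-z_i^k+\eta e_i^k/\|e_i^k\|\in\partial f_i(x_i^*)$. Monotonicity of $\partial f_i$ gives
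\begin{equation}\label{margin}
\langle g_i^k-\hat g_i^k+z_i^k,e_i^k\rangle\ge\eta\|e_i^k\|,\qquad i\notin S.
\end{equation}
With monotonicity on $S$, this yields $\langle g^k-\hat g^k,e^k\rangle\ge\tau\beta_k-\langle z^k,e^k\rangle$.

We argue by induction on $l\le K$. Assume that $[e^k]\le\tau$ for $0\le k<l$, and define
\[
W_j:=\|\mu^j\|^2+\sum_{k=1}^j\Big(\frac12\alpha_k^2+\tau\beta_k\Big),\qquad W:=\max_{1\le j\le l}W_j .
\]
For $k\le l$ we have $[e^k][e^{k-1}]\le\tau\beta_k+\frac12\alpha_k^2+\frac12[e^{k-1}]^2$ and $\frac12[e^{k-1}]^2\le\alpha_{k-1}^2+\tau\beta_{k-1}$. Hence, for $j\le l$,
\[
2\sum_{k=1}^j|\langle e^k,Ue^{k-1}\rangle|\le\theta[e^0]^2+\sum_{k=1}^j(3\theta\alpha_k^2+4\theta\tau\beta_k).
\]
Sum \eqref{id} over $1\le k\le j$, and use $\|\mu^{k-1}\|\le\|\mu^0\|+\sqrt W$ in the terms containing $\nn$. This gives
\begin{equation}\label{Wj}
W_j\le\rho^2+2K\|\nn\|\sqrt W+2\sum_{k=1}^j\langle z^k,e^k\rangle .
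\end{equation}
Let $E^k=e^1+\dots+e^k$. For $k\le l$ we have $AE^k=\mu^0+k\nn-\mu^k$ and $|E^k|_1/\sqrt m\le W/\tau$. By \eqref{mat}, $\|E^k\|\le2\rho+2\sqrt W+W/\tau$. Summation by parts now gives
\[
\sum_{k=1}^j\langle z^k,e^k\rangle=\langle z^j,E^j\rangle-\sum_{k=1}^{j-1}\langle z^{k+1}-z^k,E^k\rangle\le2\TV(z)\big(2\rho+2\sqrt W+W/\tau\big).
\]
Inserting this in \eqref{Wj}, we find $W\le9\rho^2+8\rho\sqrt W+W/25$, and so $\sqrt W\le10\rho$. It follows that $\|\mu^l\|\le10\rho$ and $[e^l]\le\sqrt{2W}+W/\tau\le16\rho\le\tau$. This completes the induction.

Finally, suppose that $e_i^k\ne0$ for $m$ indices $i\notin S$. Let $h_i=e_i^k/\|e_i^k\|$ for these indices, and $h_i=0$ for the others. Then $\|h\|=\sqrt m$ and $[h]=2\sqrt m$. By \eqref{margin}, \eqref{rip} and \eqref{mat},
\[
\eta m\le\langle\mu^k,Ah\rangle+\langle h,U(e^k-e^{k-1})\rangle+\langle z^k,h\rangle\le13\rho\sqrt m<\eta m,
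\]
which is impossible.
\end{proof}

The last two lemmas turn sparsity into rates. In them, $e^k:=x^k-x^*$ and
\[
\psi_k:=f(x^*)-f(x^k)+\langle g^k,x^k-x^*\rangle\ge0,\qquad k\ge1 .
\]
The proof of the first is modeled on the analysis of the proximal point method \cite{G}, and on the monotonicity of successive differences in the two-block ADMM \cite{HeY}.

\begin{lemma}\label{lem:sub}
Let $\lambda^*\in\Lambda^*$, and suppose that $e^k$ is sparse for $0\le k\le K$. Put $V_k=\|\lambda^k-\lambda^*\|^2+\theta\|e^k\|^2$ and $R=\|\lambda^0-\lambda^*\|+\|e^0\|$. Then
\begin{gather}
V_k+\tfrac12\|e^k\|^2+\psi_k\le\big(\sqrt{V_{k-1}}+\|\nn\|\big)^2,\qquad1\le k\le K,\label{fejer}\\
\|e^K\|\le C\big(R/K+\|\nn\|\big),\label{sub}\\
\sum_{k=1}^K\|x^k-x^{k-1}\|^2\le C\big(\|e^0\|^2+\|e^1\|^2+\|\nn\|^2\big).\label{steps}
\end{gather}
\end{lemma}

\begin{proof}
Let $\alpha_k=\|e^k\|$. Apply \eqref{id} to the constant sequence $(x^*,\lambda^*,A^\top\lambda^*)$. We have $\langle g^k-A^\top\lambda^*,e^k\rangle\ge\psi_k$ by convexity, and $2|\langle e^k,Ue^{k-1}\rangle|\le\theta(\alpha_k^2+\alpha_{k-1}^2)$. This proves \eqref{fejer}. It follows that $\sqrt{V_k}\le R+k\|\nn\|$, and then that
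\begin{equation}\label{sum1}
\sum_{k=1}^K\big(\tfrac12\alpha_k^2+\psi_k\big)\le R_K^2,\qquad R_K:=R+K\|\nn\|.
\end{equation}

For $1\le k<K$, the subgradient inequality at $x^k$ and \eqref{opt} give
\begin{align*}
\psi_k-\psi_{k+1}&\ge\langle g^k-g^{k+1},e^{k+1}\rangle\\
&=\langle Ae^{k+1}-\nn,Ae^{k+1}\rangle-\langle e^{k+1},U(e^{k+1}-2e^k+e^{k-1})\rangle\\
&\ge0.7\,\alpha_{k+1}^2-\theta\alpha_k^2-\theta\alpha_{k-1}^2-\|\nn\|^2 .
\end{align*}
Summing over $j\le k<K$ yields $\frac12\sum_{k=j+1}^K\alpha_k^2\le\psi_j+\alpha_j^2+\alpha_{j-1}^2+K\|\nn\|^2$. Summing this over $j$ and using \eqref{sum1}, we obtain
\begin{equation}\label{sum2}
\sum_{k=1}^Kk\alpha_k^2\le CR_K^2 .
\end{equation}

Next apply \eqref{id} to the iterates and their shift by one step. Both solve \eqref{opt} with the same $b$, so no noise term appears. Each $x^k-x^{k-1}$ is a sum of two sparse vectors with disjoint supports, so the bilinear bound of Assumption \ref{ass} holds for these differences with constant $2\theta$. By monotonicity of $\partial f$, the quantity
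\[
\Delta_k:=\|Ae^k-\nn\|^2+2\theta\|e^k-e^{k-1}\|^2
\]
satisfies $\Delta_{k+1}+(1-5\theta)\|x^{k+1}-x^k\|^2\le\Delta_k$ for $1\le k<K$. This proves \eqref{steps}. With \eqref{sum2}, it also gives $\frac12K^2\Delta_K\le\sum_{k\le K}k\Delta_k\le CR_K^2$. Now \eqref{sub} follows from \eqref{rip}.
\end{proof}

For linear convergence we use the condition
\begin{equation}\label{growth}
\dist(g^k,\partial f(x^*))^2\le2L\psi_k\qquad\text{for all }k\ge1 .
\end{equation}
For $f=\|\cdot\|_1$ it holds with $L=1/x_{\min}$. Indeed, with $\sigma=\sign(x^*)$ we have
\begin{equation}\label{psi}
\psi_k=\sum_{x_i^*\ne0}|x_i^*|(1-\sigma_ig_i^k),\qquad(g_i^k-\sigma_i)^2\le2(1-\sigma_ig_i^k)\quad\text{if }x_i^*\ne0 .
\end{equation}

\begin{lemma}\label{lem:lin}
Suppose that $\nn=0$, that every $e^k$ is sparse, and that \eqref{growth} holds. Let $\lambda^*\in\Lambda^*$ be such that $A^\top\lambda^*$ has margin $\eta$, and suppose that $R:=\|\lambda^0-\lambda^*\|+\|e^0\|\le B\eta\sqrt m$ with $B\ge1$. Then $\lambda^k$ converges to some $\lambda^\infty\in\Lambda^*$, and
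\[
\|e^k\|+\|\lambda^k-\lambda^\infty\|\le CR\exp\Big(-\frac{ck}{B^2(1+L)}\Big).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the support function of $\partial f(x^*)$. The support function of $\Lambda^*$ is the closure of $y\mapsto\inf\{\varphi(h):Ah=y\}$; see \cite[Corollary 16.3.1]{R}. Hence
\[
\dist(\lambda^k,\Lambda^*)=\sup_{\|Ah\|\le1}\big(\langle\lambda^k,Ah\rangle-\varphi(h)\big).
\]
It suffices to consider those $h$ for which the expression is nonnegative. The margin gives $\varphi(h)\ge\langle\lambda^*,Ah\rangle+\eta|h|_1$. By \eqref{fejer}, such $h$ therefore satisfy $\eta|h|_1\le\|\lambda^k-\lambda^*\|\le R$, and \eqref{mat} gives $[h]\le4B$. By \eqref{opt},
\[
\langle\lambda^k,Ah\rangle-\varphi(h)\le\dist(g^k,\partial f(x^*))\,\|h\|+\theta[h]\big([e^k]+[e^{k-1}]\big).
\]
Sparse vectors satisfy $[e]\le2\|e\|$. Thus $\Phi_k:=\dist(\lambda^k,\Lambda^*)^2+\theta\|e^k\|^2$ obeys
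\[
\Phi_k\le CB^2(1+L)\big(\psi_k+\|e^k\|^2+\|e^{k-1}\|^2\big).
\]
Now use \eqref{fejer} from time $j$ on, with $\lambda^*$ replaced by the projection $\bar\lambda^j$ of $\lambda^j$ onto $\Lambda^*$. It shows that $\Phi_{j+1}\le\Phi_j$ and that $\sum_{k>j}\Phi_k\le CB^2(1+L)\Phi_j$. So $\Phi_k$ is halved within every $CB^2(1+L)$ iterations. It also shows that $\|\lambda^k-\bar\lambda^j\|^2\le\Phi_j$ for $k\ge j$. Hence $\lambda^k$ converges, and $\|\lambda^j-\lambda^\infty\|\le2\sqrt{\Phi_j}$.
\end{proof}

\section{Linear Convergence of the ADMM}\label{sec:main}

We now treat the scenarios of Table \ref{tab} in turn. The theorems are stated for general $\gamma$.

\subsection{Linear convergence under scenario 1}

\begin{theorem}\label{thm1}
Let Assumption \ref{ass} hold for $(S,m)$. Let $\lambda^*\in\Lambda^*$ be such that $A^\top\lambda^*$ has margin $\eta$, and put $R=\|\lambda^0-\lambda^*\|+\gamma[x^0-x^*]$.
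\begin{itemize}
\item[(i)] If $k\ge1$ and $R+\gamma k\|\nn\|\le\eta\sqrt m/100$, then $x^k-x^*$ is sparse and
\[
\|x^k-x^*\|\le C\Big(\frac R{\gamma k}+\|\nn\|\Big).
\]
\item[(ii)] If $\nn=0$, $R\le\eta\sqrt m/100$ and \eqref{growth} holds, then for some $\lambda^\infty\in\Lambda^*$ and all $k\ge1$,
\[
\gamma\|x^k-x^*\|+\|\lambda^k-\lambda^\infty\|\le CR\exp\big(-ck\min\{1,\gamma/L\}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The scaling to $\gamma=1$ replaces $L$ by $L/\gamma$. Apply Lemma \ref{lem:trap} to the constant reference sequence $(x^*,\lambda^*,A^\top\lambda^*)$ with $z=0$. With $K=k$, it shows that $x^j-x^*$ is sparse for $1\le j\le k$. With $K=1$, it gives $\|\lambda^1-\lambda^*\|+\|x^1-x^*\|\le26(R+\|\nn\|)$. Now apply Lemmas \ref{lem:sub} and \ref{lem:lin}, with $B=1$, to the iteration started at $(x^1,\lambda^1)$.
\end{proof}

\subsection{Linear convergence under scenario 2}

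\begin{theorem}\label{thm2}
Let $A\in\RR^{p\times N}$ satisfy Assumption \ref{ass} for $(\emptyset,2m)$. Let $x^*$ be any vector with $s\ge1$ nonzero entries. Apply \eqref{admm} to \eqref{bp} with $b=Ax^*+\nn$ and $(x^0,\lambda^0)=(0,0)$, and put $R=\sqrt s+\gamma\|x^*\|$.
\begin{itemize}
\item[(i)] If $k\ge1$ and $R+\gamma k\|\nn\|\le\sqrt m/400$, then $\|x^k-x^*\|\le C\big(R/(\gamma k)+\|\nn\|\big)$.
\item[(ii)] If $\nn=0$ and $R\le\sqrt m/400$, then for some $\lambda^\infty\in\Lambda^*$ and all $k\ge1$,
\[
\gamma\|x^k-x^*\|+\|\lambda^k-\lambda^\infty\|\le CR\exp\big(-ck\min\{1,\gamma x_{\min}\}\big).
\]
\end{itemize}
If $2m\le N$ and $p\ge Cm\log(eN/m)$, a standard random matrix satisfies the hypothesis with probability at least $1-Ce^{-cp}$.
\end{theorem}

\begin{proof}
Let $S$ be the support of $x^*$. Since $s\le m$, Assumption \ref{ass} holds for $(S,m)$. By Lemma \ref{lem:mat}, $\sign(x^*)=A^\top\lambda^*+w$ with $\|\lambda^*\|\le2\sqrt s$, $w_S=0$ and $\|w\|_\infty\le\sqrt{s/m}\le\frac12$. So $\lambda^*\in\Lambda^*$, and $A^\top\lambda^*$ has margin $\frac12$. Theorem \ref{thm1} applies with $L=1/x_{\min}$. The last assertion is Lemma \ref{lem:rand}.
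\end{proof}

In the noisy case, suppose that $R+\gamma\|\nn\|\le\sqrt m/800$. Stopping at $k=\lceil R/(\gamma\|\nn\|)\rceil$ then gives $\|x^k-x^*\|\le C\|\nn\|$.

\subsection{Linear convergence under scenario 3}

The following is our main result.

\begin{theorem}\label{thm3}
Let $0<\eps\le1$, and let $A$ be a standard random matrix. Let $x^*$ be a fixed vector with $s$ nonzero entries, and let $b=Ax^*$. The penalty $\gamma>0$ may be any measurable function of $b$. Suppose that $\min\{s,N/s\}\ge C_\eps$ and
\[
p\ge(2+\eps)\,s\log(N/s).
\]
Then the following holds with probability at least $1-C_\eps(s/N)^{\eps/8}$. If $\gamma\|x^*\|\le c_\eps\sqrt s$, then the iterates of \eqref{admm} for \eqref{bp}, started at $(0,0)$, have at most $2s$ nonzero entries and satisfy \eqref{main}. Moreover, $\lambda^k$ converges at the same linear rate to an element of $\Lambda^*$.
\end{theorem}

Here Assumption \ref{ass} is available only when $m$ is a small fraction of $s$. The starting point is at distance about $\sqrt s$ from $\Lambda^*$, so Theorem \ref{thm1} does not apply. We use a moving reference sequence instead.

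Let $S$ be the support of $x^*$. The \emph{oracle sequence} $(\hat x^k,\hat\lambda^k)$ is obtained by running \eqref{admm} from zero on the columns $A_S$ only, and setting $\hat x_i^k=0$ for $i\notin S$. With $\hat g^k\in\RR^N$ defined by \eqref{opt}, it is a reference sequence. We first show that its multipliers make few large moves, whatever the sizes of the entries of $x^*$.

\begin{lemma}\label{lem:path}
Suppose that $A_S$ satisfies Assumption \ref{ass} (with no blocks outside $S$), and that $\|x^*\|\le\sqrt s$. Then $\hat x^k\to x^*$, and
\begin{equation}\label{osteps}
\sum_{k\ge1}\|\hat x^k-\hat x^{k-1}\|^2\le C\|x^*\|^2 .
\end{equation}
Moreover, for each $\delta\in(0,1]$, the positive integers can be partitioned into at most $C\delta^{-4}$ intervals, on each of which $\{\hat\lambda^k\}$ has diameter at most $\delta\sqrt s$.
\end{lemma}

\begin{proof}
We drop the hats and write $A$ for $A_S$. All vectors are now sparse, and every $\lambda^k$ lies in the range of $A$. Apply Lemma \ref{lem:sub} with $\lambda^*=A(A^\top A)^{-1}\sigma$, where $\sigma=\sign(x^*)$. Since $\|\lambda^*\|\le2\sqrt s$, we get
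\begin{equation}\label{speed}
\|x^k-x^*\|+\|\lambda^k-\lambda^{k-1}\|\le\frac{C\sqrt s}k,\qquad\sum_{k\ge1}\psi_k\le Cs .
\end{equation}
The inequality $0\le\langle g^1,x^1\rangle=\langle A(x^*-x^1),Ax^1\rangle+\langle x^1,Ux^1\rangle$ gives $\|x^1\|\le2\|x^*\|$. So \eqref{osteps} follows from \eqref{steps}.

Sort those numbers $1/|x_i^*|$ that exceed $1$, and mark every $\lceil\delta^2s\rceil$-th one. Mark $1$ and $\infty$ as well. There are at most $\delta^{-2}+2$ marks, and at most $\delta^2s$ of the numbers lie strictly between two consecutive marks $u<u'$. We claim that
\begin{equation}\label{quiet}
\{\lambda^k:4u/\delta^2\le k\le\delta u'\}\quad\text{has diameter at most }C\delta\sqrt s .
\end{equation}
We may assume that this set is nonempty, so that $1/u'\le\delta$. Let $t=\lceil u/\delta^2\rceil$. By \eqref{speed}, there is $j\in(t,2t]$ with $\psi_j\le Cs/t$; note that $j\le4u/\delta^2$. Define
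\[
(x_i',g_i')=\begin{cases}(x_i^*,\sigma_i)&\text{if }1/|x_i^*|<u',\\(0,g_i^j)&\text{otherwise,}\end{cases}\qquad\lambda'=A(A^\top A)^{-1}g'.
\]
Then $A^\top\lambda'=g'\in\partial\|x'\|_1$ and $\|x^*-x'\|\le\sqrt s/u'$. We use \eqref{psi} for the indices with $1/|x_i^*|\le u$, and the bound $|g_i^j-\sigma_i|\le2$ for those strictly between the marks. This gives
\[
\|g^j-g'\|^2\le2u\psi_j+4\delta^2s\le C\delta^2s .
\]
Now $A^\top(\lambda^j-\lambda')=g^j-g'-U(x^j-x^{j-1})$ and $j-1\ge\delta^{-2}$. Hence \eqref{speed} yields $\|\lambda^j-\lambda'\|+\|x^j-x'\|\le C\delta\sqrt s$. Apply \eqref{fejer} from time $j$ on, with target $(x',\lambda')$. The corresponding noise $A(x^*-x')$ has norm at most $2\sqrt s/u'$, and it is zero if $u'=\infty$. Therefore $\|\lambda^k-\lambda'\|\le C\delta\sqrt s$ for $j\le k\le\delta u'$, which proves \eqref{quiet}.

Every positive integer not covered by \eqref{quiet} lies in $(\delta u,4u/\delta^2)$ for some finite mark $u$. By \eqref{speed}, the path $\lambda^k$ has length at most $C\sqrt s\log(4/\delta^3)$ on such an interval. So the interval splits into at most $C\delta^{-2}$ intervals on which the diameter is at most $\delta\sqrt s$. In total, $C\delta^{-4}$ intervals with diameter at most $C\delta\sqrt s$ cover the positive integers. Trimming overlaps and rescaling $\delta$ finishes the proof.
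\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\ell=\log(N/s)$; we may assume that $\ell\ge2$. Choose $\eta\in(0,\frac1{10})$, depending only on $\eps$, such that
\begin{equation}\label{eta}
(2+\eps)\frac{(1-3\eta)^2}{(1+\eta)^2}\ge2+\frac\eps2 .
\end{equation}
Let $\vartheta=\eta/10$ and $m=\lceil\kappa s\rceil$. For $s\ge1/\kappa$ we have $m\log(eN/m)\le2\kappa s(\ell+\log(e/\kappa))$. Hence Lemma \ref{lem:rand} applies if $\kappa=\kappa(\eps)\in(0,1)$ is small and $\min\{s,N/s\}\ge C_\eps$. So Assumption \ref{ass} holds for $(S,m)$ with constant $\vartheta$, except with probability $Ce^{-c_\eps p}\le Cs/N$.

In Steps 1 and 2 we condition on $A_S$ only. We assume that $A_S$ satisfies the assumption with constant $\vartheta$, and that $\gamma\|x^*\|\le c_\eps\sqrt s$. This conditioning fixes $b$, $\gamma$ and the oracle sequence $(\hat x^k,\hat\lambda^k)$. It does not change the distribution of the other columns. We scale to $\gamma=1$.

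\emph{Step 1: construction of the correction.} By \eqref{osteps}, if $c_\eps$ is small, then
\begin{equation}\label{omega}
\|\hat x^k-\hat x^{k-1}\|^2=\omega_k\,\eta^2s/8\qquad\text{with}\qquad\sum_k\omega_k\le1 .
\end{equation}
The vector $\hat\lambda^k$ lies in the range of $A_S$, and $\|\hat g_S^k\|\le\sqrt s$. So \eqref{opt} gives
\[
\|\hat\lambda^k\|\le\frac{(1+\vartheta)\sqrt s}{\sqrt{1-3\vartheta}}\le(1+\eta)\sqrt s .
\]
Choose $J=J(\eps)\ge5$ with $\sum_{j>J}2^{-j/2}\le\eta$. For $j\ge J$, take the partition of Lemma \ref{lem:path} with $\delta=2^{-j}$. Let $\pi_j^k$ be the value of $\hat\lambda$ at the first index of the interval that contains $k$. Set
\[
y_J^k=\pi_J^k,\quad t_J=1-3\eta,\qquad\qquad y_j^k=\pi_j^k-\pi_{j-1}^k,\quad t_j=2^{-j/2}\quad(j>J).
\]
Then $\hat\lambda^k=\sum_{j\ge J}y_j^k$, with $\|y_J^k\|\le(1+\eta)\sqrt s$ and $\|y_j^k\|\le3\cdot2^{-j}\sqrt s$ for $j>J$. As a function of $k$, each $y_j^k$ is piecewise constant with at most $C16^j$ pieces. For $i\notin S$, \eqref{opt} reads
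\[
\hat g_i^k=\sum_{j\ge J}A_i^\top y_j^k+A_i^\top v_i^k,\qquad v_i^k:=\sum_{l\in S,\ l>i}A_l(\hat x_l^k-\hat x_l^{k-1}),
\]
and $\|v_i^k\|^2\le\omega_k\eta^2s/4$ by \eqref{omega}. With $\soft(a,t):=\sign(a)\max\{|a|-t,0\}$, define $z_S^k=0$ and
\begin{equation}\label{z}
z_i^k:=\sum_{j\ge J}\soft(A_i^\top y_j^k,t_j)+\soft(A_i^\top v_i^k,\eta),\qquad i\notin S .
\end{equation}
Then $|\hat g_i^k-z_i^k|\le\sum_jt_j+\eta\le1-\eta$. That is, $\hat g^k-z^k$ has margin $\eta$.

\emph{Step 2: the correction has small total variation.} Let $y_i$, $i\notin S$, be fixed vectors of norm at most $r\le\sqrt p$. The probability that $|A_i^\top y_i|>t$ is at most $2e^{-pt^2/(2r^2)}$. Integrating this tail gives $\EE\soft(A_i^\top y_i,t)^2\le4e^{-pt^2/(2r^2)}$. Since $N=se^\ell$, we conclude that
\begin{equation}\label{soft}
\EE\big\|\big(\soft(A_i^\top y_i,t)\big)_{i\notin S}\big\|\le2\sqrt s\,\exp\Big(\frac\ell2-\frac{pt^2}{4r^2}\Big).
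\end{equation}
For the terms of \eqref{z}, the exponent $pt^2/(4r^2)$ is bounded below as follows:
\begin{itemize}
\item for $j=J$, it is at least $(\frac12+\frac\eps8)\ell$, by \eqref{eta};
\item for $j>J$, it is at least $2^j\ell/18$;
\item for the last term, it is at least $2\ell/\omega_k$, and $e^{-2\ell/\omega_k}\le\omega_ke^{-2\ell}$. (This term vanishes if $\omega_k=0$.)
\end{itemize}
The total variation of a piecewise constant sequence is at most twice the sum of the norms of its values on the pieces. Therefore \eqref{soft} gives
\[
\EE\,\TV(z)\le C\sqrt s\Big(16^Je^{-\eps\ell/8}+\sum_{j>J}16^je^{\ell/2-2^j\ell/18}+e^{-3\ell/2}\Big)\le C_\eps\sqrt s\,e^{-\eps\ell/8}.
\]
By Markov's inequality, $\TV(z)\le\eta\sqrt m/100$ except with probability $C_\eps(s/N)^{\eps/8}$.

\emph{Step 3: conclusion.} Suppose that this bound and Assumption \ref{ass} both hold. The iterates and the oracle sequence have the same starting point. By Lemma \ref{lem:trap}, every $x^k-x^*$ is sparse. In particular, $x^k$ has at most $s+m\le2s$ nonzero entries.

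By Lemma \ref{lem:path}, $\hat x^k\to x^*$ and $\hat\lambda^k$ is a Cauchy sequence; call its limit $\hat\lambda$. Also $z^k\to z^\infty$ with $\|z^\infty\|\le\eta\sqrt m/100$. Passing to the limit shows that $A_S^\top\hat\lambda=\sign(x_S^*)$, and that $A^\top\hat\lambda-z^\infty$ has margin $\eta$. Write $z^\infty=A^\top\nu+w$ as in Lemma \ref{lem:mat}, and let $\lambda^*=\hat\lambda-\nu$. Then
\[
A^\top\lambda^*=(A^\top\hat\lambda-z^\infty)+w .
\]
So $\lambda^*\in\Lambda^*$, the vector $A^\top\lambda^*$ has margin $\eta/2$, and $\|\lambda^*\|+\|x^*\|\le4\sqrt s$. Lemma \ref{lem:sub} now gives the first bound in \eqref{main}. Lemma \ref{lem:lin}, with $B=8/(\eta\sqrt\kappa)$ and $L=1/x_{\min}$, gives the second bound and the convergence of $\lambda^k$.
\end{proof}

We add some remarks on these results.

\begin{remark}[the constant $2$ is optimal]
Let $A$ be Gaussian, and let $s\to\infty$ and $N/s\to\infty$. If $p\le(2-\eps)s\ell$ with $\ell=\log(N/s)$, then with probability tending to one, $x^*$ does not solve \eqref{bp}. This is the known phase transition (see \cite{DT}), and we recall a short argument.

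Adding rows preserves optimality, so take $p=\lfloor(2-\eps)s\ell\rfloor$. Then $\|A_S\|\to1$ in probability, and a multiplier in $\Lambda^*$ has norm at least $(1-o(1))\sqrt s$. It yields a unit vector $y$ with $\|\Gamma y\|_\infty\le t:=\sqrt{(2-\eps/2)\ell}$, where $\Gamma=\sqrt pA_{S^c}^\top$. Hence
\[
\min_{\|y\|=1}\max_{\|h\|=1}\big(\langle h,\Gamma y\rangle-t\|h\|_1\big)\le0 .
\]
By Gordon's min-max inequality, in the form given in \cite{TOH}, this event has at most twice the probability that $\|\soft(\xi,t)\|\le\|\xi'\|+1$. Here $\xi\in\RR^{N-s}$ and $\xi'\in\RR^p$ are standard Gaussian vectors. That probability tends to zero, because the number of entries with $|\xi_i|>t+1$ is binomial with mean $se^{(\eps/4-o(1))\ell}\gg p$.
\end{remark}

\begin{remark}[the penalty and the rate]
The experiments in \cite{LMZ} use $\mathcal N(0,1)$ entries and the penalty $10/\|b\|_1$. In our normalization this is $\gamma=10\sqrt p/\|b\|_1$, and $\gamma\|x^*\|\to10\sqrt{\pi/2}$ in probability. So Theorem \ref{thm3} covers this rule for large $s$.

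For $A=I$ one has $x_i^k=0$ as long as $k\gamma|x_i^*|\le1$. Hence neither the term $\sqrt s/(\gamma k)$ nor the time scale $1/(\gamma x_{\min})$ in Theorem \ref{thm2} can be improved in order.
\end{remark}

\begin{remark}[other matrices and objectives]
The strictly upper triangular part of an $r\times r$ matrix $M$ has norm at most $\lceil\log_2r\rceil\|M\|$, by the classical dyadic decomposition. So the hypothesis of Theorem \ref{thm2} holds, for every ordering of the columns, if the restricted isometry constant of order $4m$ is at most $\theta/\lceil\log_24m\rceil$.

The proof of Theorem \ref{thm2} also applies to $f_i(x_i)=\|x_i\|$ with vector blocks. Its multiplier serves as well for the linear program $\min\{\sum_ix_i:Ax=b,\ x\ge0\}$ when $x^*\ge0$. For polyhedral $f$ and bounded $g^k$, condition \eqref{growth} holds with some $L$ by Hoffman's bound, since $\psi_k$ is a polyhedral function of $g^k$ with zero set $\partial f(x^*)$. Theorem \ref{thm1} thus gives linear convergence for a class of problems in which every block is constrained, a situation raised in \cite[Remark 3.5]{LMZ}.
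\end{remark}

\subsection{An example showing that the bound on the penalty is needed}

\begin{proposition}
For every $m\ge1$ there are a matrix $A$ satisfying Assumption \ref{ass} for $(\emptyset,2m)$ and a vector $x^*$ with one nonzero entry that have the following property. The vector $x^*$ is the unique solution of \eqref{bp} with $b=Ax^*$, but \eqref{admm}, started at zero, is unbounded whenever $\gamma\|x^*\|\ge C\sqrt m$.
\end{proposition}

\begin{proof}
We start from the example of \cite{CHYY}. Let $a_1,a_2,a_3$ be the normalizations of $(1,1,1)$, $(1,1,2)$ and $(1,2,2)$, and let $P_i=I-a_ia_i^\top$. The eigenvalues of $P'=P_3P_2P_1$ are $0$ and the roots of $\mu^2-\frac{301}{162}\mu+\frac{70}{81}$. For the root $\mu_0\approx0.9290+0.0337\,\mathrm i$, the equation $\zeta^2-2\mu_0\zeta+\mu_0=0$ has a solution $\zeta\approx0.9836+0.2984\,\mathrm i$, of modulus greater than $1$. Let $y_0^\top P'=\mu_0y_0^\top$ with $y_0\ne0$, and choose a unit vector $w\in\RR^3$ with $y_0^\top w\ne0$.

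Embed $\RR^3$ in $\RR^4$, and put $a_4=(\tau w,\sqrt{1-\tau^2})$ and $P=P_4P_3P_2P_1$. As $\tau\to0$, $P$ has an eigenvalue $\mu\to\mu_0$ with left eigenvector $y\to(y_0,0)$. Since $Pa_4=\tau P_4(P'-I)w$, we have
\[
\mu\,y^\top a_4=\tau\big((\mu_0-1)y_0^\top w+o(1)\big).
\]
Fix a small $\tau>0$. Then $y^\top a_4\ne0$, and the roots of $\zeta^2-2\mu\zeta+\mu$ satisfy $|\zeta_1|>1$ and $\zeta_2\ne0$.

Let $q=8m/\theta^2$, $N=3q+1$ and $u=q^{-1/2}(1,\dots,1)\in\RR^q$. For $h_1,h_2,h_3\in\RR^q$ and $t\in\RR$, define
\[
A(h_1,h_2,h_3,t)=\Big(\sum_{j=1}^3\langle u,h_j\rangle a_j+ta_4,\ \big(h_j-\langle u,h_j\rangle u\big)_{j=1,2,3}\Big)\in\RR^4\times\RR^{3q}.
\]
This map is injective, and the columns within each of the four groups are orthonormal. Inner products between two of the first three groups have modulus at most $1/q$. Those with the last column have modulus at most $q^{-1/2}$. On vectors with at most $2m$ nonzero entries, the bilinear form of $U$ therefore has norm at most $2m/q+\sqrt{2m/q}\le\theta$.

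Take $\gamma=1$ and $x^*=(0,0,0,t)$, and put $\lambda^{-1}=-b$. During iteration $k+1$, the vector $r=\lambda^k+b-Ax$ moves from $2\lambda^k-\lambda^{k-1}$ to $\lambda^{k+1}$. Updating a group $G$ of orthonormal columns replaces $r$ by $(I-A_GA_G^\top)r+A_Gg_G^{k+1}$, where $\|g_G^{k+1}\|\le\sqrt q$. The four projections $I-A_GA_G^\top$ preserve $\RR^4$ and its orthogonal complement, and they act on $\RR^4$ as $P_1,\dots,P_4$. Hence $\chi_k:=(y,0)^\top(\lambda^k-\zeta_2\lambda^{k-1})$ satisfies
\[
|\chi_{k+1}-\zeta_1\chi_k|\le4\sqrt q\,\|y\|,\qquad\chi_0=\zeta_2\,t\,y^\top a_4 .
\]
If $|t|\ge C\sqrt m$, then $|\chi_0|>4\sqrt q\,\|y\|/(|\zeta_1|-1)$, and so $|\chi_k|\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that the unmodified multi-block ADMM solves basis pursuit at a linear rate that does not depend on the number of blocks. For sparse signals and Gaussian measurements, it does so down to the threshold at which basis pursuit stops recovering the signal. The reason is that the iterates remain sparse, and on sparse vectors the interaction between blocks is too weak to cause divergence.

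Two questions remain open. First, the threshold in Theorem \ref{thm3} is sharp only as $s/N\to0$. We have not reached the phase transition for a fixed ratio $s/N$, and our constants do not cover the particular sizes tested in \cite{LMZ}. Second, a bound on $\gamma$ is necessary under Assumption \ref{ass}, but we do not know whether it is necessary for Gaussian matrices.

\end{document}
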